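# A critical length for the null controllability of a linear stochastic Cahn–Hilliard type equation with second order noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $dy+\Delta^2y\,dt=(-a\Delta y+\chi_{G_0}u)\,dt+\kappa\Delta y\,dB$ in the cube $(0,1)^d$. The coefficients are constant, the boundary conditions are $y=\Delta y=0$, and the control is adapted, has finite expected energy, and acts on a nonempty open set $G_0$. At the threshold $\kappa^2=2$ of stochastic parabolicity, and for $a>0$, null controllability is decided by billiard rays. If the longest ray missing $G_0$ is shorter than $\pi\sqrt{2/a}$, every datum in $H_0^1$ is null controllable in any time. If the longest ray missing $\overline{G_0}$ has at least this length, some datum in $H_0^1$ is null controllable in no time. For $\kappa^2<2$, and for $\kappa^2=2$ with $a\le0$, every datum in $L^2$ is null controllable from any $G_0$. For $\kappa^2>2$, a null controllable datum must vanish outside $\overline{G_0}$.

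*Key Words: null controllability, stochastic Cahn–Hilliard equation, stochastic parabolicity, geometric control condition*

## 1. Introduction and Main Results

### 1.1. Motivation

The Cahn–Hilliard equation $y_t+\Delta^2y=\Delta(y^3-ay)$ models the separation of a binary mixture. Its linearization at the uniform state amplifies the wave number $\xi$ at the rate $a|\xi|^2-|\xi|^4$, and $a>0$ is the spinodal regime. Zhang, Gao and Yuan [22] proved the null controllability of a one-dimensional stochastic equation of this type,

$$dy+y_{xxxx}\,dt=[f(y,y_x,y_{xx})+\chi_{G_0}u]\,dt+[g(y,y_x,y_{xx})+U]\,dB(t),$$

for globally Lipschitz $f$ vanishing at the origin.

In their model both $f$ and $g$ may depend on $y_{xx}$, with no smallness condition. The dependence of $g$ on $y_{xx}$ leaves no trace in their theorem, because the control $U$ acts everywhere and cancels $g$. Yet the Itô correction of $\kappa y_{xx}\,dB$ is of fourth order, and for $\kappa^2=2$ it cancels exactly the mean-square dissipation produced by $y_{xxxx}$. Suppose that $U$ is removed or localized, as proposed in [22, Remark 1.5]. What remains of null controllability once the noise has used up the dissipation?

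We answer this for the linear model $f=-a\Delta y$, $g=\kappa\Delta y$. At the threshold, the equation acquires a geometric control condition with a sharp bound on the length of uncontrolled rays. Additional time does not relax this bound.

### 1.2. Statement of main results

Let $d\ge1$ and $G=(0,1)^d$, and let $G_0$ be a nonempty relatively open subset of $\overline G$. Let $B$ be a one-dimensional standard Brownian motion with its augmented natural filtration. Initial data are therefore deterministic. The space $L^2_{\mathbb F}(0,T;H)$ consists of the adapted, square integrable, $H$-valued processes. Unless stated otherwise, the constants $c,C>0$ depend only on $d,G_0,a,\kappa$.

For $a,\kappa\in\mathbb R$, consider

$$\begin{cases}dy+\Delta^2y\,dt=(-a\Delta y+\chi_{G_0}u)\,dt+(\kappa\Delta y+\chi_{G_0}U)\,dB(t)&\text{in }(0,T)\times G,\\ y=\Delta y=0&\text{on }(0,T)\times\partial G,\\ y(0)=y_0&\text{in }G,\end{cases}\tag{1.1}$$

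where $u,U\in L^2_{\mathbb F}(0,T;L^2(G_0))$. For $d=1$ the boundary conditions are those of [22, Remark 1.3].

Let $A=-\Delta$ be the Dirichlet Laplacian, with orthonormal eigenfunctions $e_j$ and eigenvalues $\lambda_j$. Put

$$\nu=1-\kappa^2/2,\qquad \|f\|_s=\|(1+A)^{s/2}f\|_{L^2}.$$

We understand (1.1) as the family of scalar equations

$$dy_j=(-\lambda_j^2y_j+a\lambda_jy_j+u_j)\,dt+(-\kappa\lambda_jy_j+U_j)\,dB(t),\tag{1.2}$$

where $y_j(0)=(y_0,e_j)$, $u_j=(\chi_{G_0}u,e_j)$ and $U_j=(\chi_{G_0}U,e_j)$. These are uniquely solvable for every $\kappa$. For $\kappa^2<2$ they give the usual variational solution.

A datum $y_0\in L^2(G)$ is *null controllable at time $T$* if some $u$, with $U=0$, gives $y_j(T)=0$ almost surely for all $j$. If $U$ may be used too, we add the words *with two controls*. For $\sigma\in\{0,1\}$, the *cost* $K_\sigma(T)\in[0,\infty]$ is the least $K$ such that every $y_0\in D(A^{\sigma/2})$ is null controllable at time $T$ with

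$$\mathbb E\int_0^T\|u\|_{L^2(G_0)}^2\,dt\le K\|y_0\|_\sigma^2 .$$

Thus $K_0$ concerns data in $L^2(G)$, and $K_1$ concerns data in $H^1_0(G)$.

Let $\varpi:\mathbb R^d\to\overline G$ be the folding map, $\varpi(x)_i=\operatorname{dist}(x_i,2\mathbb Z)$. It sends straight lines to billiard rays. For $E\subset\overline G$, set

$$\ell(E)=\sup\{L\ge0:\ \text{for some }x\text{ and some }|\omega|=1,\ \ \varpi(x+s\omega)\notin E\ \text{ for all }0<s<L\}.$$

Our main result is the following.

**Theorem 1.1.** *Let $\kappa^2=2$, $a>0$ and $\ell_*=\pi\sqrt{2/a}$.*

*(i) If $\ell(G_0)<\ell_*$, every $y_0\in H_0^1(G)$ is null controllable at every time $T>0$, and $K_1(T)\le Ce^{C/T}$.*

*(ii) If $\ell(\overline{G_0})\ge\ell_*$, some $y_0\in H_0^1(G)$ is not null controllable at any time.*

*(iii) If $\ell(\overline{G_0})>\ell_*$, some $y_0\in\bigcap_nD(A^n)$ is not null controllable at any time, even with two controls.*

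**Remark 1.1.** When $\ell(G_0)=\ell(\overline{G_0})$, parts (i) and (ii) give a necessary and sufficient condition. For $d=1$ and $G_0=(\alpha,\beta)$, both lengths equal $2\max\{\alpha,1-\beta\}$. All data in $H_0^1$ are then null controllable if and only if

$$a\,\max\{\alpha,1-\beta\}^2<\pi^2/2 .$$

The number $\ell_*$ is half the wavelength that maximizes the spinodal rate $a|\xi|^2-|\xi|^4$.

**Remark 1.2.** The space $H_0^1(G)$ cannot be enlarged. Put $\beta_j=a\lambda_j-\nu\lambda_j^2$. If $U=0$, $y_j(T)=0$ and $\beta_j>0$, then Itô's formula and Young's inequality give

$$\beta_j\,\mathbb E\,y_j(t)^2+\beta_j^2\,\mathbb E\int_t^Ty_j^2\,ds\le\mathbb E\int_t^Tu_j^2\,ds .$$

In Theorem 1.1 we have $\beta_j=a\lambda_j$, so every null controllable datum lies in $H_0^1(G)$. Moreover, the controlled solution lies in $L^2_{\mathbb F}(0,T;H^2\cap H_0^1)$, although the uncontrolled equation is ill posed in mean square.

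The next theorem covers all other values of the parameters.

**Theorem 1.2.**

*(i) If $\kappa^2<2$, then $K_0(T)\le Ce^{C/T^{1/3}}$ for all $T>0$.*

*(ii) If $\kappa^2=2$ and $a\le0$, then $K_0(T)\le Ce^{C/T}$ for all $T>0$.*

*(iii) If $\kappa^2>2$ and $y_0$ is null controllable at some time, possibly with two controls, then $y_0=0$ almost everywhere in $G\setminus\overline{G_0}$.*

The order $e^{C/T}$ is optimal at the threshold. The critical length can also be seen in the well posed equations just below it.

**Theorem 1.3.**

*(i) If $\kappa^2=2$ and $\overline{G_0}\ne\overline G$, then $K_\sigma(T)\ge e^{c/T}$ for $\sigma=0,1$ and all small $T$.*

*(ii) Fix $a>0$ and $T>0$, and let $\kappa^2\uparrow2$. Then $K_1(T)$ stays bounded if $\ell(G_0)<\ell_*$, and tends to infinity if $\ell(\overline{G_0})\ge\ell_*$.*

**Remark 1.3.** We do not treat the case $\ell(\overline{G_0})<\ell_*\le\ell(G_0)$, which involves rays that touch $\overline{G_0}$ without entering $G_0$. Nor do we treat clamped boundary conditions, variable coefficients or nonlinear terms. The results concern controls that are square integrable in probability. For the role of the integrability exponent in stochastic parabolicity, see [3].

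Null controllability with a second control acting on the whole domain was obtained by Carleman estimates in [20] for second order equations, and in [6, 14, 22] for fourth order equations. For the stochastic heat equation with one drift control, Lü [13] treated space-independent noise. Recent positive results cover diagonal noise [7], analytic multipliers [15], and a class of mode-coupling noises [8]. Huang and Liu [9] showed that a smooth non-analytic multiplier can destroy null controllability.

In these one-control results the noise coefficient is of order zero. Theorem 1.2(i) is a routine adaptation of [13] and is included for comparison. To our knowledge, the cases $\kappa^2\ge2$ have not been studied. There the noise has top order, no fourth order mean-square dissipation is left, and obstructions appear with constant coefficients.

The condition in Theorem 1.1 also differs from the known roles of the longest uncontrolled ray. That length determines the control time for waves [2], and it bounds the cost of fast controls for the Schrödinger equation [17]. Here it decides whether control is possible at all.

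To state the estimate behind the positive results, let $\mathbb T=(\mathbb R/2\mathbb Z)^d$, with normalized measure and frequencies $\xi\in\pi\mathbb Z^d$. Regard $\mathcal O=\varpi^{-1}(G_0)$ as an open subset of $\mathbb T$. We identify functions on $G$ with their extensions that are odd in each variable, and write $A=-\Delta$ on $\mathbb T$ as well. The norms of $L^2(\mathbb T)$ and $L^2(E)$ are written $\|\cdot\|$ and $\|\cdot\|_E$. Inner products are linear in the first argument.

An *adjoint state* is a process

$$z(t)=S(t)m(t),\qquad S(t)=\exp\big(t(\nu A^2-aA)-i\kappa B(t)A\big),\tag{1.3}$$

where $m$ is a square integrable martingale with values in a finite-dimensional space spanned by exponentials $e^{i\xi\cdot x}$. Write $dm=m'dB$ and $Z=S(m'-i\kappa Am)$. Itô's formula gives

$$dz=(A^2z-aAz-i\kappa AZ)\,dt+Z\,dB(t).\tag{1.4}$$

Lemma 3.1 shows that these processes are dual to (1.1). The factor $i$ comes from the Fourier–Wiener transform of Cameron and Martin [4]. For $\nu=a=0$, $S$ is the propagator of the Schrödinger equation with white noise dispersion [5]. In contrast with averaged control of random Schrödinger equations [16], the state here must vanish almost surely.

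**Theorem 1.4.** *Let $(\sigma,\gamma)$ be $(1,2)$, $(0,4)$ or $(0,2)$ under the assumptions of Theorem 1.1(i), Theorem 1.2(i) or Theorem 1.2(ii), respectively. There is $N_*$ such that, for every adjoint state, all $N\ge N_*$ and all $0\le s<t$,*

$$\mathbb E\|z(s)\|_{-\sigma}^2\le e^{CN}\Big(e^{-cN^\gamma(t-s)}\,\mathbb E\|z(t)\|_{-\sigma}^2+\mathbb E\int_s^t\|z\|_{\mathcal O}^2\,dt'\Big).\tag{1.5}$$

**Remark 1.4.** Here is an informal explanation of $\ell_*$. For $\kappa^2=2$, the factor $e^{-i\kappa B(t)A}$ makes a wave packet of frequency $k$ perform a Brownian motion along its ray, with generator $4k^2\partial_s^2$. The packet leaves an uncontrolled segment of length $L$ at the rate $4\pi^2k^2/L^2$. Meanwhile the spinodal term amplifies the energy of the state at the rate $2ak^2$. The two rates agree when $L=\ell_*$.

Section 2 proves Theorem 1.4, and Section 3 proves Theorems 1.1–1.3. Appendix A contains a lemma needed only when $\kappa^2=2$ and $a=0$.

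## 2. The proof of Theorem 1.4

We begin with an identity in which the weight is an operator.

**Lemma 2.1.** *Let $P\ge c>0$ be bounded and self-adjoint on $L^2(\mathbb T)$, and suppose that $P$ and $P^{-1}$ preserve $C^\infty(\mathbb T)$. Put*

$$Q=A^2P+PA^2-\kappa^2APA-a(AP+PA).$$

*For every adjoint state $z$, with $v=P^{-1}z$, we have for almost every $t$*

$$\frac d{dt}\mathbb E(P^{-1}z,z)=\mathbb E(Qv,v)+\mathbb E\|P^{-1/2}Z+i\kappa P^{1/2}Av\|^2.\tag{2.1}$$

**Proof.** By (1.4) and the finite-dimensional Itô formula, the derivative is the expectation of

$$2\operatorname{Re}((A^2-aA)Pv,v)+2\operatorname{Re}(-i\kappa Z,Av)+(P^{-1}Z,Z).$$

Complete the square in $Z$. ∎

Next we construct a Fourier multiplier that suppresses unobserved low frequencies and enlarges supports only slightly. It takes the place of the Lebeau–Robbiano spectral inequality [12]. Frequency weights of exponential size are also used, on the state side, in [7, 8]. Our weight must in addition be almost local.

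For a subspace $\Gamma\subset\mathbb R^d$, let $\xi_\Gamma$ be the orthogonal projection of $\xi$ on $\Gamma$. Let $\Pi_\Gamma^N$ be the projection on the frequencies with $|\xi_\Gamma|\le N$.

**Lemma 2.2.** *Let $\mathcal O_1\Subset\mathcal O_2$ be nonempty open subsets of $\mathbb T$, and let $\mathcal G$ be a finite family of subspaces of $\mathbb R^d$. For $\Gamma\in\mathcal G$, let $b_\Gamma\in C^\infty(\mathbb T)$ be invariant under translations by $\Gamma$ and supported in $\mathcal O_1+\Gamma$. For each $N\ge1$ there is a Fourier multiplier $F$, with symbol between $1$ and $e^{CN}$, such that for all smooth $f$,*

$$\|Ff\|_{H^k(\mathcal O_1)}\le e^{CN}\|f\|_{H^k(\mathcal O_2)},\qquad k=0,1,\tag{2.2}$$

$$\|b_\Gamma\Pi_\Gamma^NFf\|\le Ce^{-N}\|Ff\|+e^{CN}\|f\|_{\mathcal O_2},\qquad\Gamma\in\mathcal G.\tag{2.3}$$

*Here $C$ depends on the sets, the subspaces and the functions $b_\Gamma$, but not on $N$.*

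**Proof.** *Step 1.* We show that, if $f=\Pi_\Gamma^{2N}f$, then

$$\|b_\Gamma f\|\le e^{C_0N}\|f\|_{\mathcal O_1}+Ce^{-N}\|f\|.\tag{2.4}$$

Cover $\operatorname{supp}b_\Gamma$ by finitely many sets $\mathcal V+h$, with $\mathcal V\Subset\mathcal O_1$ open and $h\in\Gamma$. For one of them, consider $\Phi(t)=f(\cdot+th)\in L^2(\mathcal V)$. We have $\|\Phi^{(k)}(t)\|\le(2N|h|)^k\|f\|$ for all $k$ and $t$. For some $\rho\in(0,1)$, we also have $\|\Phi(t)\|\le\|f\|_{\mathcal O_1}$ on $[0,\rho]$.

Interpolate $\Phi$ at the nodes $j\rho/k$, $0\le j\le k$. At $t=1$, the $j$th Lagrange polynomial is at most $(k/\rho)^k/(j!\,(k-j)!)$ in absolute value. Hence

$$\|\Phi(1)\|\le(2e/\rho)^k\|f\|_{\mathcal O_1}+\frac{(2N|h|)^{k+1}}{(k+1)!}\|f\|.$$

Taking $k=\lceil C_1N\rceil$ with $C_1=\max\{1,2e^2|h|\}$ gives (2.4).

*Step 2.* We construct $F$. Fix $M\ge1$ with $2^M\ge e^{C_0+1}$. For $\Gamma\ne\{0\}$, let $\psi$ be a smooth radial probability density supported in the unit ball of $\Gamma$. The function $1-\widehat\psi(\eta)$ is positive for $\eta\ne0$, is asymptotic to a multiple of $|\eta|^2$ at the origin, and tends to $1$ at infinity. So, for all small $\varepsilon$,

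$$g_1:=\max_{|\eta|\le1}\big(1-\widehat\psi(\varepsilon\eta)\big)\le\tfrac12\inf_{|\eta|\ge2}\big(1-\widehat\psi(\varepsilon\eta)\big).$$

Let $F_\Gamma$ be the multiplier with symbol

$$F_\Gamma(\xi)=1+\Big[\frac{1-\widehat\psi(\varepsilon\xi_\Gamma/N)}{g_1}\Big]^{\lceil MN\rceil}.$$

Then

$$F_\Gamma\ge1,\qquad F_\Gamma\le2\ \text{ if }|\xi_\Gamma|\le N,\qquad F_\Gamma\ge2^{MN}\ \text{ if }|\xi_\Gamma|\ge2N.\tag{2.5}$$

Moreover, $F_\Gamma$ is convolution with a measure of total variation at most $e^{CN}$, supported in the ball of radius $2M\varepsilon$.

Set $F_{\{0\}}=1$ and $F=\prod_{\Gamma\in\mathcal G}F_\Gamma$. Fix $\varepsilon$, independent of $N$, so small that the sum of the radii is less than $\operatorname{dist}(\mathcal O_1,\mathbb T\setminus\mathcal O_2)$. Then (2.2) holds for $F$ and for every partial product. This also gives (2.3) for $\Gamma=\{0\}$.

*Step 3.* Let $\Gamma\ne\{0\}$ and write $Ff=F_\Gamma g$, where $g=\prod_{\Gamma'\neq\Gamma}F_{\Gamma'}f$. The Fourier coefficients of $b_\Gamma$ are supported in $\Gamma^\perp$, so $b_\Gamma$ commutes with every multiplier that depends only on $\xi_\Gamma$. By (2.5) and (2.4),

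$$\begin{aligned}\|b_\Gamma\Pi_\Gamma^NF_\Gamma g\|&=\|\Pi_\Gamma^NF_\Gamma b_\Gamma\Pi_\Gamma^{2N}g\|\le2\|b_\Gamma\Pi_\Gamma^{2N}g\|\\&\le2e^{C_0N}\big(\|g\|_{\mathcal O_1}+\|(1-\Pi_\Gamma^{2N})g\|\big)+Ce^{-N}\|g\|.\end{aligned}$$

Finally, $\|g\|_{\mathcal O_1}\le e^{CN}\|f\|_{\mathcal O_2}$, $\|(1-\Pi_\Gamma^{2N})g\|\le2^{-MN}\|Ff\|$ and $\|g\|\le\|Ff\|$. This proves (2.3). ∎

The critical length enters through the choice of $P$. We use the standard calculus of classical pseudodifferential operators on $\mathbb T$, together with Gårding's inequality [21]: a self-adjoint operator $R$ of order two with positive principal symbol satisfies $(Rf,f)\ge c\|f\|_1^2-C\|f\|^2$.

**Lemma 2.3.** *Under the assumptions of Theorem 1.1(i), there are $P$ as in Lemma 2.1 and a real $\zeta\in C_0^\infty(\mathcal O)$ such that, for all smooth $f$,*

$$(QP^{-1}f,P^{-1}f)\ge c\|f\|_1^2-C\|f\|^2-C\|\zeta f\|_1^2.\tag{2.6}$$

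**Proof.** *Step 1.* We construct the symbol. Fix $L_0$ with $\ell(G_0)<L_0<\ell_*$. For each $(x_0,\omega_0)\in\mathbb T\times\mathbb S^{d-1}$ there are $s_-<0<s_+$ such that

$$x_0+s_\pm\omega_0\in\mathcal O,\qquad L:=s_+-s_-<L_0.$$

This is clear if $x_0\in\mathcal O$. Otherwise, the component of $\{s:x_0+s\omega_0\notin\mathcal O\}$ containing $0$ is a closed interval of length at most $\ell(G_0)$, and we take $s_\pm$ just outside it.

Let $\theta\ge0$ be a smooth function on $\mathbb T\times\mathbb S^{d-1}$, positive at $(x_0,\omega_0)$ and supported near that point. Put

$$p_0(x,\omega)=\int_{s_-}^{s_+}\sin\frac{\pi(s-s_-)}L\ \theta(x-s\omega,\omega)\,ds .$$

Then $p_0\ge0$ and $p_0(x_0,\omega_0)>0$. Two integrations by parts give

$$(\omega\cdot\nabla_x)^2p_0=-\frac{\pi^2}{L^2}p_0+\frac\pi L\big[\theta(x-s_+\omega,\omega)+\theta(x-s_-\omega,\omega)\big].$$

If the support of $\theta$ is small enough, the bracket vanishes for $x$ outside a compact subset of $\mathcal O$.

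By compactness, a finite sum $p$ of such functions is positive everywhere. It satisfies $(\omega\cdot\nabla_x)^2p\le-\pi^2L_0^{-2}p$ for $x$ outside a compact set $\mathcal K\subset\mathcal O$. Since $2a=4\pi^2\ell_*^{-2}$,

$$q:=-4(\omega\cdot\nabla_x)^2p-2ap\ \ge\ 4\pi^2(L_0^{-2}-\ell_*^{-2})\,p>0\qquad\text{for }x\notin\mathcal K.\tag{2.7}$$

*Step 2.* Let $c_0=\frac12\min p$. Take $P=P_1^*P_1+c_0$, where $P_1$ has order zero and principal symbol $(p(x,\xi/|\xi|)-c_0)^{1/2}$. Then $P$ and $P^{-1}$ are pseudodifferential operators of order zero, with principal symbols $p$ and $1/p$. Because $\kappa^2=2$,

$$Q=[A,[A,P]]-a(AP+PA).$$

The double commutator has order two and principal symbol $-4(\xi\cdot\nabla_x)^2p$. Hence $P^{-1}QP^{-1}$ has order two and principal symbol $|\xi|^2q/p^2$.

Choose $\zeta\in C_0^\infty(\mathcal O)$ equal to $1$ near $\mathcal K$. By (2.7), the operator $P^{-1}QP^{-1}+C\zeta(1+A)\zeta$ has positive principal symbol for large $C$. Gårding's inequality gives (2.6). ∎

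For $\kappa^2=2$ and $a=0$, rays of infinite length are allowed. We then use the following lemma, proved in Appendix A.

**Lemma 2.4.** *Let $\kappa^2=2$, and let $\mathcal O_1\subset\mathbb T$ be open and nonempty. There are $\mathcal G$ and $b_\Gamma$ as in Lemma 2.2, and $\Lambda>0$, such that for all large $N$, with $h=\Lambda N^{-2}$, every trigonometric polynomial $f$ satisfies*

$$\frac18\|f\|^2\le\frac1h\sum_{\Gamma\in\mathcal G}\mathbb E\int_0^h\|b_\Gamma\Pi_\Gamma^Ne^{-i\kappa B(t)A}f\|^2\,dt.\tag{2.8}$$

**Proof of Theorem 1.4.** Steps 1 and 2 treat all cases other than $\nu=a=0$.

*Step 1.* Under the assumptions of Theorem 1.1(i), take $P$ and $\zeta$ from Lemma 2.3. In the other cases take $P=I$ and $\zeta=0$, so that $Q=2\nu A^2-2aA$. In every case,

$$(QP^{-1}f,P^{-1}f)\ge c\|f\|_{\gamma/2}^2-C\|f\|^2-C\|\zeta f\|_1^2.\tag{2.9}$$

Choose nonempty open sets with $\operatorname{supp}\zeta\subset\mathcal O_1\Subset\mathcal O_2\Subset\mathcal O$.

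If $\sigma=0$, let $J=I$. If $\sigma=1$, let $J$ be the multiplier with symbol $(1+|\cdot|^2)^{-1/2}*\widehat\psi$, where $\psi\in C_0^\infty(\mathbb R^d)$ is nonzero and $\widehat\psi\ge0$. This symbol is comparable to $(1+|\xi|^2)^{-1/2}$, and the kernel of $J$ is supported in $\operatorname{supp}\psi$. If that support is close enough to the origin, then $Jf=J(\chi_{\mathcal O}f)$ on $\mathcal O_2$. Thus, for both values of $\sigma$,

$$c\|f\|_{-\sigma}\le\|Jf\|\le C\|f\|_{-\sigma},\qquad\|Jf\|_{H^\sigma(\mathcal O_2)}\le C\|f\|_{\mathcal O}.\tag{2.10}$$

*Step 2.* Take $F$ from Lemma 2.2 with $\mathcal G=\{\mathbb R^d\}$ and $b_{\mathbb R^d}=1$. The process $w=FJz$ is again an adjoint state. By (2.2), (2.3) and (2.10), for large $N$,

$$\|\zeta w\|_1^2\le e^{CN}\|z\|_{\mathcal O}^2,\qquad\|\Pi^N_{\mathbb R^d}w\|^2\le\tfrac12\|w\|^2+e^{CN}\|z\|_{\mathcal O}^2 .$$

Also $\|w\|_{\gamma/2}^2\ge N^\gamma(\|w\|^2-\|\Pi^N_{\mathbb R^d}w\|^2)$. Put $V(t)=\mathbb E(P^{-1}w(t),w(t))$. For large $N$, (2.1) and (2.9) now give

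$$V'\ge cN^\gamma V-e^{CN}\mathbb E\|z\|_{\mathcal O}^2 .$$

Integrating this inequality and using $c\,\mathbb E\|z\|_{-\sigma}^2\le V\le e^{CN}\mathbb E\|z\|_{-\sigma}^2$ proves (1.5).

*Step 3.* Let $\nu=a=0$. Choose a nonempty open $\mathcal O_1\Subset\mathcal O$. Apply Lemma 2.2, with $\mathcal O_2=\mathcal O$, to the family given by Lemma 2.4. Put $w=Fz$ and

$$V(t)=\mathbb E\|w(t)\|^2=\mathbb E\|Fm(t)\|^2 .$$

The function $V$ is nondecreasing. By (1.3) and the orthogonality of martingale increments,

$$\mathbb E\big\|w(s+t)-e^{-i\kappa(B(s+t)-B(s))A}w(s)\big\|^2=V(s+t)-V(s).$$

Apply (2.8) to $f=w(s)$, conditionally on the past at time $s$. Then use this identity and (2.3). We obtain

$$\begin{aligned}\tfrac18V(s)&\le\frac2h\sum_\Gamma\mathbb E\int_s^{s+h}\|b_\Gamma\Pi_\Gamma^Nw\|^2\,dt+C_1\big(V(s+h)-V(s)\big)\\&\le Ce^{-2N}V(s+h)+e^{CN}\mathbb E\int_s^{s+h}\|z\|_{\mathcal O}^2\,dt+C_1\big(V(s+h)-V(s)\big),\end{aligned}$$

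with $C_1$ independent of $N$. For large $N$, it follows that

$$V(s)\le\vartheta V(s+h)+e^{CN}\mathbb E\int_s^{s+h}\|z\|_{\mathcal O}^2\,dt,\qquad\vartheta=\frac{C_1+1/16}{C_1+1/8}<1 .$$

Iterate this $\lfloor(t-s)/h\rfloor$ times and use the monotonicity of $V$. Since $h=\Lambda N^{-2}$ and $\mathbb E\|z\|^2\le V\le e^{CN}\mathbb E\|z\|^2$, we obtain (1.5). ∎

## 3. The proof of Theorems 1.1, 1.2 and 1.3

We first connect adjoint states with (1.1). An adjoint state is called *odd* if it is odd in each space variable.

**Lemma 3.1.** *(a) If $(u,U)$ steers $y_0$ to zero at time $T$, then every odd adjoint state satisfies*

$$|(y_0,z(0))|\le\|u\|_{L^2_{\mathbb F}}\Big(\mathbb E\int_0^T\|z\|_{\mathcal O}^2\,dt\Big)^{1/2}+\|U\|_{L^2_{\mathbb F}}\Big(\mathbb E\int_0^T\|Z\|_{\mathcal O}^2\,dt\Big)^{1/2}.\tag{3.1}$$

*(b) If $\|z(0)\|_{-\sigma}^2\le K\,\mathbb E\int_0^T\|z\|_{\mathcal O}^2\,dt$ for all odd adjoint states, then $K_\sigma(T)\le K$.*

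**Proof.** Let $\mathcal W$ be the Fourier–Wiener transform, which multiplies the $n$th Wiener chaos by $i^n$. It is unitary, fixes constants, and maps the complex space of square integrable adapted processes onto itself. Itô integration raises the order of the chaos by one, so

$$\mathcal W\int_0^t\phi\,dB=i\int_0^t\mathcal W\phi\,dB .$$

Denote transforms by tildes. Equation (1.2) becomes

$$d\tilde y_j=(-\lambda_j^2\tilde y_j+a\lambda_j\tilde y_j+\tilde u_j)\,dt+i(-\kappa\lambda_j\tilde y_j+\tilde U_j)\,dB(t).$$

Apply Itô's formula to the finite sum $(\tilde y,z)$ and use (1.4). The terms containing $\tilde y$ cancel, leaving

$$\mathbb E(\tilde y(T),z(T))-(y_0,z(0))=\mathbb E\int_0^T\big[(\chi_{G_0}\tilde u,z)+i(\chi_{G_0}\tilde U,Z)\big]\,dt.\tag{3.2}$$

This proves (a).

Under the hypothesis of (b), the linear functional $z|_{(0,T)\times G_0}\mapsto-(z(0),y_0)$ is well defined and has norm at most $\sqrt K\|y_0\|_\sigma$. Represent it by an element $\tilde u$ of the complex space $L^2_{\mathbb F}(0,T;L^2(G_0))$. Take $u=\mathcal W^{-1}\tilde u$ and $U=0$. By (3.2), $\mathbb E(\tilde y(T),z(T))=0$ for every odd adjoint state.

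The value $z(T)$ can be $e_j$ times any square integrable random variable measurable at time $T$. Hence $y_j(T)=0$ for all $j$. Since (1.2) and $y_0$ are real, $\operatorname{Re}u$ is also a null control. ∎

**Proof of Theorem 1.1(i) and Theorem 1.2(i), (ii).** It suffices to consider $T\le1$. We use the telescoping argument of Miller [18]. With the constants of (1.5), set

$$t_j=T(1-2^{-j}),\qquad N_j=\Lambda2^jT^{-1/(\gamma-1)},\qquad\Lambda=\max\{1,N_*,4C/c\}.$$

Then $cN_j^\gamma(t_{j+1}-t_j)\ge CN_{j+1}$. So (1.5) gives

$$e^{-CN_j}\mathbb E\|z(t_j)\|_{-\sigma}^2-e^{-CN_{j+1}}\mathbb E\|z(t_{j+1})\|_{-\sigma}^2\le\mathbb E\int_{t_j}^{t_{j+1}}\|z\|_{\mathcal O}^2\,dt .$$

The function $\mathbb E\|z(t)\|_{-\sigma}^2$ is bounded on $[0,T]$. Summing over $j\ge0$ yields

$$\|z(0)\|_{-\sigma}^2\le\exp\big(C\Lambda T^{-1/(\gamma-1)}\big)\,\mathbb E\int_0^T\|z\|_{\mathcal O}^2\,dt .$$

Lemma 3.1(b) completes the proof. ∎

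For the lower bounds we use a martingale that lives on the event that the Brownian path stays in an interval. Given $\alpha\ne0$ and $L>0$, let $X=\alpha B$, and let $\tau$ be its exit time from $(-L/2,L/2)$. Put

$$\mu=\frac{\pi^2\alpha^2}{2L^2},\qquad M(t)=e^{\mu t}\cos\frac{\pi X(t)}L\ \mathbf 1_{\{t<\tau\}}.\tag{3.3}$$

By Itô's formula, $M$ is a martingale with $M(0)=1$. Writing $dM=M'dB$, we have

$$|M(t)|+\frac{L}{\pi|\alpha|}|M'(t)|\le2e^{\mu t}\mathbf 1_{\{t<\tau\}},\qquad\mathbb P(\tau>t)\le\frac4\pi e^{-\mu t}.\tag{3.4}$$

The last bound follows from the alternating series

$$\mathbb P(\tau>t)=\frac4\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2\mu t}.$$

**Proof of Theorem 1.1(ii), (iii).** We combine $M$ with a wave packet, as in the classical construction for waves [19].

*Step 1.* Fix $0<L_1<\ell(\overline{G_0})$, and fix $L\ge L_1$ with $L>\ell_*$. Put $\delta=2a-4\pi^2/L^2>0$.

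Some closed segment of length $L_1$ lies at positive distance from $\mathcal O$. After a small rotation, its unit direction $\omega$ is proportional to an integer vector with no zero coordinate. Let $x_0$ be its midpoint. There is a small ball $\mathcal B$ centered at $x_0$ such that

$$(\mathcal B+s\omega)\cap\mathcal O=\emptyset\qquad\text{for }|s|\le L_1/2.\tag{3.5}$$

Take $\psi\in C_0^\infty(\mathcal B)$ with $\|\psi\|=1$, and let $k\to\infty$ through values with $k\omega\in\pi\mathbb Z^d$. Let $\psi_k$ be the part of $\psi$ with frequencies at most $k^{1/4}$. Define $M$ by (3.3) with $\alpha=2\kappa k$, so that $\mu=4\pi^2k^2/L^2$. Consider the adjoint state

$$z=Mg,\qquad Z=M'g-i\kappa MAg,\qquad g(t)=e^{-atA-i\kappa B(t)A}\big(e^{ik\omega\cdot x}\psi_k\big).$$

Below, $O(k^{-\infty})$ denotes a deterministic bound that decays faster than every power of $k$, with $L_1$, $L$ and $\psi$ fixed.

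*Step 2.* We estimate the observation. For all $t$,

$$\|g(t)\|+k^{-2}\|Ag(t)\|\le Ce^{-a(k-k^{1/4})^2t}.$$

By (3.4), for large $k$ we therefore have $\mathbb E(\|z\|^2+\|Z\|^2)\le O(k^4)\,e^{-\delta k^2t/2}$. Its integral over $t\ge k^{-3/2}$ is $O(k^{-\infty})$.

Now let $t<\min\{\tau,k^{-3/2}\}$. With $D=-i\nabla$,

$$g(t,x)=e^{-ak^2t}\,e^{ik\omega\cdot x-i\kappa k^2B(t)}\,(e^{R}\psi_k)(x-X(t)\omega),$$

where

$$R=-at(2k\,\omega\cdot D+A)-i\kappa B(t)A .$$

Since $|\kappa B(t)|\le L/(4k)$, the coefficients of $R$ are $O(k^{-1/2})$. Its symbol is $O(k^{-1/4})$ on the frequencies of $\psi_k$. Also $\psi-\psi_k=O(k^{-\infty})$ in every Sobolev norm. Thus, for each $n$,

$$e^R\psi_k=\sum_{j<n}\frac{R^j\psi}{j!}+O(k^{-n/4})\qquad\text{in }H^2(\mathbb T).$$

The sum is supported in $\mathcal B$, because $R$ is a differential operator. For large $k$ we get $\|g(t)\|\le2e^{-ak^2t}$ and, by (3.5),

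$$\|g(t)\|_{\mathcal O}+\|Ag(t)\|_{\mathcal O}\le O(k^{-\infty})\,e^{-ak^2t}\qquad\text{if }|X(t)|\le L_1/2 .$$

If instead $L_1/2<|X(t)|<L/2$, then $|M(t)|\le e^{\mu t}\pi(L-L_1)/(2L)$. Using (3.4) and $2ak^2-\mu=\delta k^2$, we conclude that

$$\mathbb E\int_0^\infty\|z\|_{\mathcal O}^2\,dt\le\frac{4\pi(L-L_1)^2}{L^2\,\delta\,k^2}+O(k^{-\infty}).\tag{3.6}$$

When $L=L_1$, the second alternative does not occur, and

$$\mathbb E\int_0^\infty\big(\|z\|_{\mathcal O}^2+\|Z\|_{\mathcal O}^2\big)\,dt=O(k^{-\infty}).\tag{3.7}$$

*Step 3.* Antisymmetrize $z$ over the $2^d$ coordinate reflections. This gives an odd adjoint state $z^\circ$. Since $\mathcal O$ is invariant under the reflections, the left sides of (3.6) and (3.7) grow by a factor at most $4^d$.

No coordinate of $\omega$ vanishes, so for large $k$ the reflected copies of $z(0)$ have disjoint frequencies. Hence, for each fixed $n$ and all large $k$,

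$$\|z^\circ(0)\|_{-n}\ge\tfrac12k^{-n}.$$

For (ii), take $L=\ell_*+\varepsilon$ and $L_1=\ell_*-\varepsilon$. Then $\delta\ge c\varepsilon$, and the first term on the right of (3.6) is at most $C\varepsilon k^{-2}$. Choose $\varepsilon$ small, then $k$ large, and normalize. This produces odd adjoint states $z_n$ with

$$\|z_n(0)\|_{-1}\ge n,\qquad\mathbb E\int_0^\infty\|z_n\|_{\mathcal O}^2\,dt\le1.\tag{3.8}$$

By the uniform boundedness principle, $(y_0,z_n(0))$ is unbounded for some real $y_0\in H_0^1(G)$. By (3.1), this datum is not null controllable at any time.

For (iii), take $L=L_1\in(\ell_*,\ell(\overline{G_0}))$. From (3.7) we obtain odd adjoint states with

$$\|z_n(0)\|_{-n}\ge n,\qquad\mathbb E\int_0^\infty\big(\|z_n\|_{\mathcal O}^2+\|Z_n\|_{\mathcal O}^2\big)\,dt\le1 .$$

The functionals $(\cdot,z_n(0))$ are not equicontinuous on the Fréchet space $\bigcap_nD(A^n)$. They are therefore unbounded at some real $y_0$ in that space, and (3.1) applies again. ∎

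**Proof of Theorem 1.2(iii).** Suppose that $(u,U)$ steers $y_0$ to zero at time $T$.

*Step 1.* With $\beta_j=a\lambda_j-\nu\lambda_j^2$, Itô's formula gives

$$0=y_j(0)^2+\mathbb E\int_0^T\big(2\beta_jy_j^2+2y_ju_j-2\kappa\lambda_jy_jU_j+U_j^2\big)\,dt .$$

Since $\nu<0$, we have $\beta_j\ge c\lambda_j^2$ for large $j$. For these $j$, Young's inequality gives

$$\mathbb E\int_0^Ty_j^2\,dt\le C\,\mathbb E\int_0^T(u_j^2+U_j^2)\,dt .$$

Hence $y\in L^2_{\mathbb F}(0,T;L^2(G))$.

*Step 2.* Let $\phi\in C_0^\infty(G\setminus\overline{G_0})$ be real and of Gevrey class $2$. Then $\|A^n\phi\|\le C_\phi^{n+1}((2n)!)^2$. Multiply (1.2) by $(A^n\phi,e_j)$ and sum over $j$, which Step 1 justifies. The controls drop out, and $Y_n=(y,A^n\phi)$ satisfies

$$dY_n=(-Y_{n+2}+aY_{n+1})\,dt-\kappa Y_{n+1}\,dB(t),\qquad Y_n(T)=0 .$$

Fix $\theta\in(1,\kappa^2/2)$, and put

$$\mu=\frac{a^2}{\kappa^2-2\theta},\qquad q_n=\Big(\mathbb E\int_0^Te^{\mu t}Y_n^2\,dt\Big)^{1/2}.$$

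Itô's formula for $e^{\mu t}Y_n^2$ gives

$$Y_n(0)^2+\mu q_n^2+\kappa^2q_{n+1}^2\le2q_nq_{n+2}+2|a|q_nq_{n+1}.$$

The last term is at most $\mu q_n^2+(\kappa^2-2\theta)q_{n+1}^2$. Therefore

$$Y_n(0)^2+2\theta q_{n+1}^2\le2q_nq_{n+2}\qquad\text{for all }n\ge0.\tag{3.9}$$

Suppose that $Y_0(0)\ne0$. Then (3.9) gives $q_0,q_2>0$, next $q_1,q_3>0$, and inductively $q_n>0$ for all $n$. It also gives $q_{n+2}/q_{n+1}\ge\theta\,q_{n+1}/q_n$, so

$$q_n\ge q_0\,(q_1/q_0)^n\,\theta^{n(n-1)/2}.$$

This contradicts the bound $q_n\le e^{\mu T/2}\|y\|_{L^2_{\mathbb F}}C_\phi^{n+1}((2n)!)^2$. Hence $(y_0,\phi)=0$. Such functions $\phi$ are dense in $L^2(G\setminus\overline{G_0})$, which proves the claim. ∎

**Proof of Theorem 1.3.** *Step 1.* We prove (i). Fix $x_0\in G\setminus\overline{G_0}$. Let $r=\Lambda T\le1$, where $\Lambda\ge\max\{1,2|a|\}$ will be chosen. Define $M$ by (3.3) with $\alpha=\kappa$ and $L=2r$, so that $\mu=\pi^2/(4r^2)$. Using the Dirichlet Laplacian on $G$, put

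$$z(t)=M(t)\,e^{-w(t)A}\delta_{x_0},\qquad w(t)=r+at+i\kappa B(t),\qquad0\le t\le T .$$

The finite eigenfunction sums of $z$ are odd adjoint states. Inequality (3.1) with $U=0$ extends to $z$ by passing to the limit.

For $t<\tau$ we have $r/2\le\operatorname{Re}w\le3r/2$ and $|\operatorname{Im}w|\le r$. Hence $\operatorname{Re}(1/w)\ge2/(13r)$. By the method of images,

$$e^{-wA}\delta_{x_0}(x)=\sum_{x'\in\varpi^{-1}(x_0)}\pm(4\pi w)^{-d/2}e^{-|x-x'|^2/(4w)}.$$

Every $x'$ is at distance at least $\operatorname{dist}(x_0,G_0)$ from $G_0$. So $\|e^{-wA}\delta_{x_0}\|_{L^2(G_0)}^2\le Ce^{-c_1/r}$, with $c_1$ independent of $\Lambda$.

By (3.4), $\mathbb EM(t)^2\le Ce^{\pi^2/(4\Lambda r)}$ for $t\le T$. Choosing also $\Lambda\ge\pi^2/(2c_1)$, we get

$$\mathbb E\int_0^T\|z\|_{\mathcal O}^2\,dt\le Ce^{-c_1/(2\Lambda T)}.$$

The first eigenfunction satisfies $|(e_1,z(0))|=e^{-r\lambda_1}|e_1(x_0)|\ge c$. Applying (3.1) with $y_0=e_1$ proves (i).

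*Step 2.* We prove (ii). Let $\ell(G_0)<\ell_*$ and take $P$ from Lemma 2.3. For $\kappa^2\le2$, the operator $Q$ exceeds its value at $\kappa^2=2$ by $2\nu APA\ge0$. Hence (2.6) holds for all these $\kappa$, with the same constants. The proofs of (1.5), with $(\sigma,\gamma)=(1,2)$, and of Theorem 1.1(i) then bound $K_1(T)$ uniformly in $\kappa$.

Conversely, let $\ell(\overline{G_0})\ge\ell_*$. Suppose that $K_1(T)\le K<\infty$ along a sequence of values of $\kappa$ tending to $\sqrt2$ or to $-\sqrt2$. Applying (3.1) to the real and imaginary parts of $z(0)$ gives

$$\|z(0)\|_{-1}^2\le2K\,\mathbb E\int_0^T\|z\|_{\mathcal O}^2\,dt$$

for all odd adjoint states along this sequence. For a fixed martingale $m$ in (1.3), the inequality passes to the limit by dominated convergence. This contradicts (3.8). ∎

## Appendix A

We prove Lemma 2.4. The Schrödinger equation on a torus is observable from every nonempty open set [10, 11]. Sorting frequencies by resonant subspaces is a classical idea, used for that problem in [1]. We need a version for the time scale $N^{-2}$ of the Brownian flow.

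**Proof of Lemma 2.4.** *Step 1.* Let $\Gamma$ be a subspace spanned by vectors of $\pi\mathbb Z^d$. Its image in $\mathbb T$ is a closed subtorus. Average a nonnegative bump function supported in $\mathcal O_1$ over this subtorus, and normalize. This gives a smooth, real, $\Gamma$-invariant function $b_\Gamma$, supported in $\mathcal O_1+\Gamma$, with $\|b_\Gamma\|=1$.

The Fourier coefficients $c_\Gamma(n)$ of $b_\Gamma^2$ are supported in $\Gamma^\perp$, and $c_\Gamma(0)=1$. Choose $R_\Gamma$ with $\sum_{|n|>R_\Gamma}|c_\Gamma(n)|\le1/4$, and put

$$\mathcal N_\Gamma=\{n\in\pi\mathbb Z^d\cap\Gamma^\perp:\ 0<|n|\le R_\Gamma\}.$$

Let $\mathcal G$ be the smallest family that contains $\{0\}$ and is closed under the operations $\Gamma\mapsto\Gamma\oplus\mathbb Rn$, $n\in\mathcal N_\Gamma$. It is finite, because each operation raises the dimension.

*Step 2.* Put $r=d^{-1/2}$ and let $\eta\in\mathbb R^d$. Start from $\Gamma=\{0\}$. As long as some $n\in\mathcal N_\Gamma$ satisfies $|n\cdot\eta|\le2r$, replace $\Gamma$ by $\Gamma\oplus\mathbb Rn$. The chosen vectors are mutually orthogonal and have length at least $\pi$. When the process stops, $\eta$ therefore belongs to

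$$E_\Gamma=\{\eta:\ |\eta_\Gamma|\le2/\pi,\ \ |n\cdot\eta|\ge2r\text{ for all }n\in\mathcal N_\Gamma\}.$$

So the sets $E_\Gamma$, $\Gamma\in\mathcal G$, cover $\mathbb R^d$.

Choose globally Lipschitz functions $0\le\theta_\Gamma\le1$, equal to $1$ on $E_\Gamma$ and supported where $|\eta_\Gamma|\le1$ and $|n\cdot\eta|\ge r$ for all $n\in\mathcal N_\Gamma$. Let $\Theta_\Gamma$ be the multiplier with symbol $\theta_\Gamma(\xi/N)$. Then

$$\sum_\Gamma\|\Theta_\Gamma f\|^2\ge\|f\|^2,\qquad\Theta_\Gamma=\Theta_\Gamma\Pi_\Gamma^N .$$

Expanding $b_\Gamma$ in Fourier series shows that $\|[b_\Gamma,\Theta_\Gamma]\|\le C/N$. Consequently,

$$\|b_\Gamma\Theta_\Gamma f\|\le\|b_\Gamma\Pi_\Gamma^Nf\|+CN^{-1}\|f\|.\tag{A.1}$$

*Step 3.* Let $g=\Theta_\Gamma f$, with Fourier coefficients $g_\xi$. Since $\kappa^2=2$,

$$\mathbb E\|b_\Gamma e^{-i\kappa B(t)A}g\|^2=\sum_nc_\Gamma(n)\sum_\xi g_\xi\,\overline{g_{\xi+n}}\ e^{-t(|\xi+n|^2-|\xi|^2)^2}.$$

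The term $n=0$ equals $\|g\|^2$. The terms with $|n|>R_\Gamma$ total at most $\frac14\|g\|^2$ in absolute value.

If $n\in\mathcal N_\Gamma$ and $g_\xi\ne0$, then for large $N$,

$$\big||\xi+n|^2-|\xi|^2\big|\ge2rN-R_\Gamma^2\ge rN .$$

The average of the exponential over $(0,h)$ is then at most $1/(\Lambda r^2)$. Fix $\Lambda$ so large that $\sum_n|c_\Gamma(n)|\le\Lambda r^2/4$ for all $\Gamma\in\mathcal G$. It follows that

$$\frac1h\,\mathbb E\int_0^h\|b_\Gamma\Theta_\Gamma e^{-i\kappa B(t)A}f\|^2\,dt\ge\frac12\|\Theta_\Gamma f\|^2 .$$

Sum over $\Gamma$ and use (A.1). If $I$ denotes the right side of (2.8), we obtain $\frac12\|f\|^2\le2I+CN^{-2}\|f\|^2$. This gives (2.8) for large $N$. ∎

## References

[1] N. Anantharaman and F. Macià, Semiclassical measures for the Schrödinger equation on the torus, *J. Eur. Math. Soc.* 16 (2014), 1253–1288.

[2] C. Bardos, G. Lebeau and J. Rauch, Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary, *SIAM J. Control Optim.* 30 (1992), 1024–1065.

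[3] Z. Brzeźniak and M. Veraar, Is the stochastic parabolicity condition dependent on $p$ and $q$?, *Electron. J. Probab.* 17 (2012), no. 56.

[4] R. H. Cameron and W. T. Martin, Fourier–Wiener transforms of functionals belonging to $L_2$ over the space $C$, *Duke Math. J.* 14 (1947), 99–107.

[5] A. de Bouard and A. Debussche, The nonlinear Schrödinger equation with white noise dispersion, *J. Funct. Anal.* 259 (2010), 1300–1321.

[6] P. Gao, M. Chen and Y. Li, Observability estimates and null controllability for forward and backward linear stochastic Kuramoto–Sivashinsky equations, *SIAM J. Control Optim.* 53 (2015), 475–500.

[7] V. Hernández-Santamaría, K. Le Balc'h and L. Peralta, Stability for the stochastic heat equation with multiplicative noise via finite-dimensional feedback, arXiv:2604.08683.

[8] V. Hernández-Santamaría and L. Peralta, Controllability of the stochastic heat equation with spatially dependent or nonlinear noise, arXiv:2612.04791.

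[9] F. Huang and Z. Liu, A counterexample to single-control null controllability of stochastic heat equations, arXiv:2611.34337.

[10] S. Jaffard, Contrôle interne exact des vibrations d'une plaque rectangulaire, *Portugal. Math.* 47 (1990), 423–429.

[11] V. Komornik, On the exact internal controllability of a Petrowsky system, *J. Math. Pures Appl.* 71 (1992), 331–342.

[12] G. Lebeau and L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995), 335–356.

[13] Q. Lü, Some results on the controllability of forward stochastic heat equations with control on the drift, *J. Funct. Anal.* 260 (2011), 832–851.

[14] Q. Lü and Y. Wang, Null controllability for fourth order stochastic parabolic equations, arXiv:2111.04406.

[15] Q. Lü and Y. Wang, Null controllability of a stochastic parabolic equation with a space-dependent analytic noise coefficient, arXiv:2609.28937.

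[16] Q. Lü and E. Zuazua, Averaged controllability for random evolution partial differential equations, arXiv:1501.05102.

[17] L. Miller, How violent are fast controls for Schrödinger and plate vibrations?, *Arch. Ration. Mech. Anal.* 172 (2004), 429–456.

[18] L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups, *Discrete Contin. Dyn. Syst. Ser. B* 14 (2010), 1465–1485.

[19] J. Ralston, Gaussian beams and the propagation of singularities, in *Studies in Partial Differential Equations*, MAA Stud. Math. 23 (1982), 206–248.

[20] S. Tang and X. Zhang, Null controllability for forward and backward stochastic parabolic equations, *SIAM J. Control Optim.* 48 (2009), 2191–2216.

[21] M. E. Taylor, *Pseudodifferential Operators*, Princeton University Press, 1981.

[22] S. Zhang, H. Gao and G. Yuan, New global Carleman estimates and null controllability for a stochastic Cahn–Hilliard type equation, arXiv:2408.03517.
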